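# Inconsistency of Myopic Bayesian Algorithms for Global Optimization with Matérn Priors Smoother than Brownian Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous function on $[0,1]^d$ is observed without noise under a fixed Matérn prior of smoothness $\nu$. Each site is chosen to minimize the expected posterior variance of the maximum. We show that this algorithm is inconsistent for every $\nu>1/2$ and every $d$. For a dense set of continuous functions the posterior variance tends to zero, yet every point mass at or above the true maximum is a weak limit point of the posterior distributions. The same holds for expected improvement. On the interval the threshold is exact: for $\nu\le1/2$ both algorithms are consistent at every continuous function.

**Key words.** Bayesian optimization, consistency, expected improvement, Matérn prior.

An optimizer who models an unknown function by a random process can report, after each observation, a conditional distribution for its maximum. Calvin (1993) studied the myopic rule that reduces the expected variance of this distribution as far as possible in one step. For the Brownian motion prior he proved consistency: whatever continuous function is being observed, the reported distributions converge to the point mass at its maximum. He also gave a discrete prior under which a fixed grid leads to the wrong answer. The myopic rule solves that example in one step, and he left open whether there is any prior for which the myopic rule itself is inconsistent.

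We show that it is inconsistent for every Matérn prior of smoothness $\nu>1/2$, in every dimension. This includes the customary choices $\nu=3/2$ and $\nu=5/2$. For the functions we construct, the sites become dense and the best observed value converges to the maximum. It is the posterior that fails: infinitely often it is nearly certain of a value that is far too large. In one dimension we also prove the converse, so Brownian roughness is exactly the limit of Calvin's conclusion within this family. Both results hold for expected improvement as well.

Later work on convergence has mostly assumed that the function fits the prior. Vazquez and Bect (2010a) and Bull (2011) analyze expected improvement on the reproducing kernel Hilbert space. Bect, Bachoc and Ginsbourger (2019) prove consistency of a large class of one-step rules for almost every sample path. For arbitrary continuous functions, Locatelli (1997) treats expected improvement with the Wiener prior. The closest negative result is that of Yarotsky (2013), who shows that expected improvement can fail to produce dense sites under analytic covariances. Such covariances permit exact prediction at a distance, which Matérn covariances do not.

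For sites fixed in advance, divergence of the posterior mean reduces by the Banach–Steinhaus theorem to unboundedness of Lebesgue constants (Vazquez and Bect, 2010b). That argument is unavailable when the sites depend on the function. Moreover, the constants are bounded for certain Sobolev kernels at quasi-uniform sites (Hangelbroek, Narcowich and Ward, 2010; Ehring, Vogel and Haasdonk, 2025). We must therefore show that the algorithm can be led to build an unstable design by its own choices.

Section 1 fixes notation, and Section 2 gives bounds on the gain from an observation. Section 3 contains the positive result. Section 4 describes the sites chosen away from the maximum, and Section 5 proves inconsistency.

## 1. Notation

Let $K=[0,1]^d$, and write $f^*=\max_Kf$ and $\|f\|_K=\max_K|f|$. The prior is the centered stationary Gaussian field whose covariance $k$ satisfies
$$(1-\Delta)^sk(\cdot,y)=\delta_y,\qquad s=\nu+d/2,\quad \nu>0 .$$
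Other fixed variances and length scales amount to rescaling $f$ and $K$, and do not affect the proofs. The reproducing kernel Hilbert space is $H=H^s(\mathbb R^d)$, with norm $\|u\|=\|Ju\|_2$, where $J=(1-\Delta)^{s/2}$, and inner product $\langle\cdot,\cdot\rangle$. Restriction from $H$ to $C(K)$ is compact and has dense range. For a random variable, $|Y|_q$ denotes the $L^q$ norm.

Given values on a finite set $D\subset K$, the posterior field is $X=m+Z$. The mean $m$ is the interpolant of least norm in $H$. The covariance $k_D$ of $Z$ is the reproducing kernel of $\{u\in H:u|_D=0\}$. Put $\sigma(x)^2=k_D(x,x)$ and $\bar\sigma=\|\sigma\|_K$. Then
$$|u(x)|\le\sigma(x)\|u\|\quad\text{if }u|_D=0. \tag{1}$$
The analogous bounds hold for increments and for infinite $D$. Applying (1) to a bump function gives
$$\sigma(x)\ge c\operatorname{dist}(x,D)^\nu,\qquad x\in K. \tag{2}$$

For $t\in K\setminus D$ let
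$$\zeta_t=Z(t)/\sigma(t),\qquad v_t=k_D(\cdot,t)/\sigma(t),\qquad \varphi_t=v_t/\sigma(t).$$
Thus $\|v_t\|=1$, $|v_t|\le\sigma$, and $\langle u,v_t\rangle=u(t)/\sigma(t)$ whenever $u|_D=0$. The field $Z-\zeta_tv_t$ is independent of $\zeta_t$. Observing the value $m(t)+y$ at $t$ replaces
$$m\ \text{ by }\ m+y\varphi_t,\qquad k_D\ \text{ by }\ k_D-v_t\otimes v_t. \tag{3}$$

When an algorithm is run on a fixed function $f$, a subscript $n$ refers to the state after $n$ observations. Let $M_n$ be the best observed value, $P_n^f$ the law of $X_n^*$, and $V_n$ its variance. If the sites are dense, martingale convergence in $C(K)$ gives
$$E(X_n^*-m_n^*)^2\le E\|Z_n\|_K^2\to0. \tag{4}$$
We use Borell's concentration inequality and Dudley's entropy bound in their standard forms (Adler and Taylor, 2007).

## 2. Myopic Algorithms

Write $[Y\mid\zeta]$ for the standard deviation of $E(Y\mid\zeta)$. This is a seminorm in $Y$, bounded by $|Y|_2$. The expected decrease in the variance of the maximum from observing at $t$ is the *gain*
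$$G(t)=[X^*\mid\zeta_t]^2,\qquad \gamma=\sup_{t\in K\setminus D}G(t).$$

The supremum need not be attained for smooth priors. We therefore call *myopic* any deterministic rule that chooses a new site with $G_n(t_{n+1})\ge(1-\epsilon_n)\gamma_n$, where $\epsilon_n\to0$ is a fixed sequence. Exact maximization is included. An *expected improvement* algorithm is a deterministic rule that, after finitely many distinct initial sites, maximizes $E(X_n(t)-M_n)_+$. "Either algorithm" means any rule of one of these two kinds.

For compact $T\subset K$, define $G_T$ and $\gamma_T$ in the same way, with $F=\max_TX$ in place of $X^*$. The site $t$ still ranges over $K\setminus D$.

**LEMMA 1.** (a) *We have $E(X(x)-EF)_+^2\le\gamma_T$ for $x\in T$, and $G_T(t)\le\max_Tv_t^2$.*

(b) *Let $\Theta(w)=E(X+w)^*-EX^*$ for nonrandom $w$, and let $\zeta$ be standard normal. Then*
$$G(t)\le C\,E\,\Theta(\zeta v_t)_+^2 .$$
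*If $w$ lies in the closed convex hull in $H$ of $\{\pm av_y:y\in K\setminus D\}$, then*
$$\Theta(w)\le\big(\gamma\,(e^{a^2}-1)\big)^{1/2}.$$

*Proof.* The first bound in (a) is trivial on $D$. Elsewhere it follows from $E(F\mid\zeta_x)\ge X(x)$, as in Calvin (1993). The second holds because $E(F\mid\zeta_t=z)$ is Lipschitz in $z$ with constant $\max_T|v_t|$.

For (b), let $\psi_t(z)=E(X^*\mid\zeta_t=z)-EX^*$. This function is convex, $E\psi_t(\zeta)=0$, and $\Theta(zv_t)=E\psi_t(\zeta+z)$. Jensen's inequality gives $\psi_t(z)\le\Theta(zv_t)$.

The value and subgradients of a convex function at $0$ are bounded by a constant times its $L^1[-1,1]$ norm. Using a supporting line at $0$, we get
$$\psi_t(z)\ge-C(1+|z|)E|\psi_t(\zeta)|=-2C(1+|z|)E\psi_t(\zeta)_+ .$$
Hence $G(t)=E\psi_t(\zeta)^2\le CE\psi_t(\zeta)_+^2$, which proves the first assertion. Finally,
$$\Theta(av_y)=E\big(\psi_y(\zeta)(e^{a\zeta-a^2/2}-1)\big).$$
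Apply the Cauchy–Schwarz inequality, and use the convexity and continuity of $\Theta$. ■

The next lemma shows that points whose variance is much larger than the best gain matter little in $L^q$, $q<2$.

**LEMMA 2.** *Let $T^\lambda=\{x\in T:\sigma(x)\le\lambda\sqrt{\gamma_T}\}$ and $F^\lambda=\max_{T^\lambda}X$. Suppose that*
$$E\sup\{|Z(x)|:x\in T,\ \sigma(x)\le r\}\le C_0r\quad\text{for all }r>0. \tag{5}$$
*Then $EF-\max_Tm\le C\sqrt{\gamma_T}$, with $C$ depending only on $C_0$. For $1\le q<2$ and $\delta>0$ there is $\lambda=\lambda(C_0,q,\delta)$ such that*
$$|F-F^\lambda|_q\le\delta\sqrt{\gamma_T}.$$

*Proof.* Normalize so that $\gamma_T=1$ and $EF=0$. Then $m\le0$ on $T$. On the shell $\{x\in T:2^{i-1}<\sigma(x)\le2^i\}$, $i\geq1$, Lemma 1(a) gives $P(X(x)>\sigma(x))\le4^{1-i}$. So on this shell
$$-m/\sigma\ge(1-o(1))(2i\log4)^{1/2}\qquad(i\to\infty).$$
There $Z/\sigma$ has unit variance and expected supremum at most $2C_0$. Let $Y_i$ be the supremum of $(X/\sigma+1)_+$ over the shell. Borell's inequality yields
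$$P(Y_i>0)+EY_i^q\le C\,4^{-i(1-o(1))}.$$
Thus $\sum2^i|Y_i|_q$ converges, at a rate depending only on $C_0$ and $q$.

Since $F_+\le\sup_{T\cap\{\sigma\le1\}}|Z|+\sum2^iY_i$, we have $E|F|=2EF_+\le C_1$. Choose $I$ with $2^I>4C_1$ and $\sum_{i>I}P(Y_i>0)<1/4$. With positive probability the following hold together:

- $F>-4C_1$;
- $Y_i=0$ for all $i>I$;
- $|Z|\le4C_02^I$ on $T\cap\{\sigma\le2^I\}$.

Hence there is a point $x_1\in T$ with $\sigma(x_1)\le2^I$ and $m(x_1)\ge-C$. This proves the first assertion. For $\lambda=2^l$ with $l\ge I$,
$$0\le F-F^\lambda\le\sum_{i>l}2^iY_i+(-X(x_1)-2^l)_+ ,$$
which proves the second. ■

To use an $L^q$ bound we need two classical facts. Let $Y$ be a function of a centered Gaussian family, and let $\zeta$ be standard normal and jointly Gaussian with the family. Suppose the projection of $\zeta$ on the span of the family is $\kappa\zeta'$, with $\zeta'$ standard and $0\le\kappa\le1$. Then $E(Y\mid\zeta)$ is obtained from $E(Y\mid\zeta')$ by multiplying its $i$th Hermite coefficient by $\kappa^i$. Nelson's (1973) hypercontractive inequality gives
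$$[Y\mid\zeta]\le|Y|_{1+\kappa^2}. \tag{6}$$
If another such variable $\zeta''$ has projection $\kappa''\zeta'$ with $\kappa''\ge\kappa$, comparison of the coefficients gives
$$[Y\mid\zeta]\le(\kappa/\kappa'')\,[Y\mid\zeta'']. \tag{7}$$

## 3. Consistency for Rough Priors

For expected improvement, case (i) of the following theorem is due to Vazquez and Bect (2010a).

**THEOREM 3.** *Run either algorithm on $f$. Suppose that* (i) *$f\in H$, or* (ii) *$d=1$, $\nu\le1/2$ and $f\in C(K)$. Then the sites are dense, $\|m_n-f\|_K\to0$, and $P_n^f\Rightarrow\delta_{f^*}$.*

*Proof.* In case (i), $\|m_n\|\le\|f\|$ and $|m_n-f|\le\|f\|\sigma_n$.

In case (ii) we have $s\le1$. If $s=1$, then $\|u\|^2=\int(u^2+u'^2)$. If $s<1$, the formula
$$(1+\lambda)^s=1+c\int_0^\infty(1-e^{-\tau\lambda})e^{-\tau}\tau^{-1-s}\,d\tau$$
shows that $\|u\|^2=\|u\|_2^2+\iint(u(x)-u(y))^2j(x-y)\,dx\,dy$ with $j\ge0$. In either event, truncation at $\pm\|f\|_K$ does not increase the norm. By uniqueness of the least norm interpolant, $\|m_n\|_K\le\|f\|_K$. Interpolation at given sites is linear, so on $K$
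$$|m_n-f|\le2\|f-g\|_K+\|g\|\sigma_n\qquad\text{for every }g\in H.$$

In both cases, then, $m_n$ is bounded and $m_n-f$ is uniformly small where $\sigma_n$ is small. By (4), it remains only to prove density.

The functions $v_t$ at successive sites are orthonormal in $H$, so they tend to zero uniformly on $K$. For a myopic algorithm, Lemma 1(a) gives $\gamma_n\to0$. For expected improvement, the maximal value of the criterion is at most
$$(M_{n+1}-M_n)+|m_n-f|(t_{n+1})+\sigma_n(t_{n+1}),$$
which tends to zero because $\sigma(t)=v_t(t)$.

If $x\in K$ were outside the closure of the sites, (2) would bound $\sigma_n(x)$ away from zero. Since $m_n(x)$, $M_n$ and $EX_n^*$ are bounded, both $E(X_n(x)-EX_n^*)_+^2$ and $E(X_n(x)-M_n)_+$ would stay away from zero. This is a contradiction for both algorithms. ■

## 4. Sites Away from the Maximum

From now on $\nu>1/2$, so $s>1$. The myopic criterion is not local: a site far from the maximum might be chosen for what it reveals about values near the maximum. The purpose of this section is to rule that out.

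We need two elementary estimates. Let $\psi$ be smooth and constant outside a compact set. The mean value theorem for the symbol of $J$ and Young's inequality give
$$\|J(\psi u)-\psi Ju\|_2\le C\int|\hat\psi(\omega)|\,\big(|\omega|\,\|u\|_{H^{s-1}}+|\omega|^s\|u\|_2\big)\,d\omega. \tag{8}$$
The kernel of $J^2$ is smooth away from the origin, has a singularity of finite order there, and decays rapidly. So if the supports of $u$ and $w$ are at least $\delta\in(0,1)$ apart,
$$|\langle u,w\rangle|\le C\delta^{-C}\|u\|_2\|w\|_2. \tag{9}$$

For a ball $T$, let $2T$ be the concentric ball of twice the radius. The following is an inequality of Caccioppoli type.

**LEMMA 4.** *Let $T$ be a closed ball. Suppose that $u\in H$ vanishes on $D$ and is orthogonal to every element of $H$ that vanishes on $D\cup T$. Then some $w\in H$ vanishes on $D$, equals $u$ outside $2T$, and satisfies $\|w\|\le C\|u\|_{L^2(2T)}$. The constant does not depend on $D$.*

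*Proof.* Let $B_r$ denote the balls concentric with $T=B_{r_0}$, and let $a=\|u\|_{L^2(2T)}$. Let $N(r)\le\|u\|$ be the least norm of a function that vanishes on $D$ and equals $u$ outside $B_r$. Take $r_0\le r<r'\le2r_0$, put $\delta=r'-r$, and let $\lesssim$ hide factors $C\delta^{-C}$.

Choose two smooth partitions of unity $1=\psi_0+\psi+\chi=\psi_0'+\psi'+\chi'$ into inner, annular and outer parts. Arrange that $\psi'$ is supported in $B_{r'}\setminus B_r$, that $\psi'=1$ within distance $c\delta$ of the support of $\psi$, and that the supports of $\psi_0$ and $\chi$ are $c\delta$ apart. Then $\|\psi'u\|+\|\chi'u\|\lesssim N(r)$.

Expand the first factor of $\langle u,\psi^2u\rangle=0$ by the second partition. Estimates (8) and (9) and interpolation give
$$\|\psi u\|^2\lesssim\|\psi'u\|\,\|\psi'u\|_{H^{s-1}}+a(a+N(r))\lesssim N(r)^{2-1/s}a^{1/s}+a(a+N(r)).$$
Expanding $\langle u,\chi u\rangle=0$ by the first partition gives $\|\chi u\|\lesssim\|\psi u\|+a$. By Young's inequality,
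$$N(r')\le\|\chi u\|\le\tfrac12N(r)+C(r'-r)^{-C}a .$$
Iterate along the radii $r_0(1+\tau^i)$, where $\tau<1$ and $\tau^C>1/2$. The result is $N(2r_0)\le Ca$. ■

**LEMMA 5.** *Let $T$ and $W$ be closed balls such that $2T$ and $2W$ are disjoint subsets of $K$. Let $g\in H$ satisfy $\sup_{K\setminus T}g<g^*$, and run either algorithm on $g$. There is $c>0$ such that $\|v_t\|_K\ge c\bar\sigma$ whenever the chosen site $t$ lies in $W$.*

*Proof.* Put $\ell=g^*-g$, so that $\ell\ge\ell_0>0$ on $K\setminus T$. By Theorem 3, $m\to g$ uniformly, and $M_n$ and $EX^*$ tend to $g^*$.

At late times the expected improvement at $t\in W$ is at most $\exp(-c/\sigma(t)^2)$. At a point where $\sigma=\bar\sigma$ it is at least $\exp(-C/\bar\sigma^2)$. Since $\|v_t\|_K\ge\sigma(t)$, this settles the case of expected improvement.

For a myopic algorithm, suppose that $\|v_t\|_K=o(\bar\sigma)$ along a sequence of chosen sites in $W$. We show that $G(t)=o(\gamma)$, a contradiction.

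First we imitate $v_t$ on $T$ by a small mixture of other observations. Let $u$ lie in the closed span $N_T$ of $\{k_D(\cdot,x):x\in T\}$. Lemma 4 and (1) give
$$|\langle u,v_t\rangle|=\frac{|u(t)|}{\sigma(t)}\le C\|u\|_K\le C\bar\sigma\sup_{y\in K\setminus D}|\langle u,v_y\rangle| .$$
Let $a=C\bar\sigma$, which tends to zero. The closed convex hull of $\{\pm av_y\}$ is weakly compact. By the Hahn–Banach theorem, its projection on $N_T$ contains the projection of $v_t$. So the hull contains a function $w$ with $w=v_t$ on $T$.

Next we show that the rest of $K$ is negligible. Let $z_1=(2\log(1/\gamma))^{1/2}$, which tends to infinity. Lemma 1(a) gives $P(X(x)>EX^*+1/z_1)\le z_1^2\gamma$. Therefore, uniformly on $K$,
$$z_1\sigma(x)\le\ell(x)+o(1).$$
In particular $z_1\bar\sigma\le C$. Let $x_0$ maximize $g$. By Borell's inequality for $Z/\ell$ and by (4), the event
$$\{Z\le0.9\,\ell\ \text{ on }K\setminus T,\quad Z(x_0)\ge-\ell_0/20\}$$
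eventually has probability at least $1-\gamma^{0.8}$.

For $|z|\le3z_1$ we have $\|zv_t\|_K=o(1)$, so on this event $X+zv_t$ attains its maximum in $T$. Also $\|z(v_t-w)\|_K\le C$. It follows that
$$\Theta(zv_t)\le\Theta(zw)+C\gamma^{0.8},\qquad|z|\le3z_1 .$$
For larger $|z|$ use $\Theta(zv_t)\le|z|\bar\sigma$. Lemma 1(b) now gives
$$G(t)\le C\gamma\,E(e^{a^2\zeta^2}-1)+C\gamma^{1.6}+CE(\zeta^2;|\zeta|>3z_1)=o(\gamma).\qquad ■$$

## 5. Inconsistency for Smooth Priors

We shall examine the posterior on a small length scale $h\le1$. Under the rescaling $u\mapsto h^{-\nu}u(t+h\,\cdot)$, the norm of $H$ becomes $\|J_hu\|_2$, where $J_h=(h^2-\Delta)^{s/2}$. With $p_\tau$ the kernel of $e^{\tau\Delta}$, put
$$\Phi_h(z)=\Gamma(s)^{-1}\int_0^1\tau^{s-1}e^{-\tau h^2}p_\tau(z)\,d\tau,\qquad0\le h\le1 .$$
These functions are bounded in $H^s$. Since $\nu>1/2$, they are also bounded in $C^{1,\alpha}$ for some $\alpha>0$, and in $C^{2,\alpha}$ if $\nu>1$. They converge to $\Phi_0$ as $h\to0$.

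The function $\Phi_0$ is an exponential integral. Up to an entire function,
$$\Phi_0(z)=c_\nu|z|^{2\nu}\quad(\nu\notin\mathbb N),\qquad\Phi_0(z)=c_\nu|z|^{2\nu}\log|z|\quad(\nu\in\mathbb N). \tag{10}$$
Here $c_\nu\ne0$, with $c_\nu<0$ for $\nu<1$ and $c_1>0$.

**LEMMA 6.** *Let $\Omega$ be a bounded open set. Suppose that $\|J_hu\|_2\le1$, that $|u|\le1$ on $\Omega$, and that $J_h^2u=\sum a_p\delta_p$ in $\Omega$, a finite sum with $\sum|a_p|\le1$. For each compact subset of $\Omega$, the function $u-\sum a_p\Phi_h(\cdot-p)$ extends to a bounded holomorphic function on a complex neighborhood of that subset. The neighborhood and the bound are independent of $u$ and $h$.*

*Proof.* With $\mu=J_h^2u$, write
$$u=\Gamma(s)^{-1}\int_0^\infty\tau^{s-1}e^{\tau(\Delta-h^2)}\mu\,d\tau .$$
The distribution $\mu-\sum a_p\delta_p$ is bounded in $H^{-s}$ and vanishes in $\Omega$. By the Gaussian form of $p_\tau$, its convolution with $p_\tau$ is holomorphic and bounded near the compact set, uniformly for $\tau\le1$.

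The integral over $\tau>1$ has Fourier transform bounded by $Ce^{-|\omega|^2/2}|\hat u(\omega)|$. By the Cauchy–Schwarz inequality, its derivatives of any fixed order greater than $\nu$ are entire and bounded on $\{|\operatorname{Im}z|\le1\}$.

So the derivatives of that order of $u-\sum a_p\Phi_h(\cdot-p)$ are bounded on a complex neighborhood. The function itself is bounded at real points, and Taylor's formula completes the proof. ■

By (3), $\|\varphi_t\|_K$ is the factor by which an unexpected value at $t$ is amplified. The central step is to show that a small change in the function can make this factor arbitrarily large.

**PROPOSITION 7.** *Let $\nu>1/2$ and fix either algorithm. Let $g_0\in H$, $N\ge1$, $\eta_0>0$ and $B\ge1$. There are $g'\in H$ and $n\ge N$ such that*

- *$\|g'-g_0\|_K\le\eta_0$, and $g'=g_0$ at the first $N$ sites of the run on $g_0$;*
- *in the run on $g'$, we have $m_n=g'$ and $\|\varphi_{t_{n+1}}\|_K>B$.*

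*Proof.* We may answer the queries one at a time, since any finite sequence of answers is reproduced by running the algorithm on the resulting posterior mean. Call a history *admissible* if it extends the first $N$ observations of $g_0$ and its posterior mean is within $\eta_0$ of $g_0$. Suppose, for a contradiction, that
$$\|\varphi_t\|_K\le B\quad\text{for the site }t\text{ chosen after every admissible history.} \tag{11}$$
We create a sharp peak and show that two sites must then collide, on the scale of the peak. We also show that (11) forbids a collision.

*Step 1. A sharp peak.* Put $\eta=\eta_0/(4B)$. Choose a ball in the interior of $K$ that misses the first $N$ sites and on which $g_0>g_0^*-\eta/4$. Inside it choose disjoint balls $2T$ and $2W$. Add to $g_0$ a smooth nonnegative bump of height $\eta/2$ supported in $T$, and call the result $g$. Then Lemma 5 applies to $g$, and $g\ge g^*-\eta$ on $W$.

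By Theorem 3, the run on $g$ visits $W$ infinitely often, and its late histories are admissible. Stop at such a visit, with chosen site $t$, and put $h=\bar\sigma^{1/\nu}$. Lemma 5 and (11) give $\sigma(t)\ge ch^\nu$.

We continue each of these stopped runs separately. **All limits below are taken along a fixed free ultrafilter on the set of visits, with the number of further observations held fixed.** Thus $h\to0$, and bounded sequences of numbers converge. Estimates are asserted for a set of visits in the ultrafilter, and their constants may depend on the number of further observations.

By (2), every point of $K$ is within $Ch$ of $D$. The sampling inequality for Sobolev functions states that then $\|u\|_{L^2(K)}\le Ch^s\|u\|$ whenever $u|_D=0$ (Narcowich, Ward and Wendland, 2005; Arcangéli, López de Silanes and Torrens, 2007). Together with Lemma 4 for the ball $W$, it gives $\|v_t\|_2\le Ch^s$. By interpolation, $\|v_t\|_{H^{s-1}}\le Ch$.

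For $R\ge1$, let $\chi$ be a rescaled fixed cutoff that is $0$ within distance $Rh$ of $t$ and $1$ beyond $2Rh$. From $\langle v_t,\chi^2v_t\rangle=0$ and (8) we obtain $\|\chi v_t\|^2\le C/R$. Then (1) gives
$$|\varphi_t(x)|\le CR^{-1/2},\qquad x\in K,\ |x-t|\ge2Rh. \tag{12}$$

Answer the query at $t$ with $m(t)+2\eta$. The history remains admissible, and the new mean $m+2\eta\varphi_t$ has maximum at least $g^*+\eta-o(1)$.

Now rescale about $t$, dividing lengths by $h$ and values by $h^\nu$. Then $\sigma\le1$ on the rescaled cube, which we still call $K$. Let $D_0$ be the design before the visit, and call the subsequent sites $t_0=0,t_1,t_2,\dots$. Let $m_j,Z_j,k_j,\sigma_j$ refer to the design $D_0\cup\{t_0,\dots,t_{j-1}\}$, and put $v_j=k_j(\cdot,t_j)/\sigma_j(t_j)$. A tilde denotes a limit.

The function $v_0$ is bounded in $H^s$, so $v_0/v_0(0)$ converges locally uniformly to a function $\tilde\varphi$. We have $\tilde\varphi(0)=1$, and $\tilde\varphi$ vanishes at infinity by (12). Put
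$$\Omega=\{\tilde\varphi>1/2\},\qquad A_1=\{\tilde\varphi=\max\tilde\varphi\}.$$
The bounded open set $\Omega$ contains no point of $D_0$, because $v_0$ vanishes on $D_0$. Let $U\subset\Omega$ be a finite union of closed cubes with $A_1$ in its interior.

*Step 2. No collisions.* Let $S_j$ be the set of those limits of $t_0,\dots,t_{j-1}$ that lie in $\Omega$. We claim that $\tilde t_j\notin S_j$ as long as the history is admissible.

Apply Lemma 6 to $k_0(\cdot,y)$. The symmetric function $k_0(x,y)-\Phi_h(x-y)$ has locally bounded derivatives of all orders in each variable separately. By elliptic regularity, its mixed derivatives are also locally bounded on $\Omega\times\Omega$.

Suppose there has been no collision before step $j$. For $l<j$, the distribution $J_h^2v_l$ is a combination of point masses at sites. Those with limits in $\Omega$ are separated, so testing against bump functions bounds their coefficients. By Lemma 6, applied to relatively compact open subsets of $\Omega$, the function $v_l$ converges in $C^1_{\rm loc}(\Omega)$ to
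$$\tilde v_l=\sum_{p\in S_{l+1}}a_p\Phi_0(\cdot-p)+\text{an analytic function}. \tag{13}$$
Hence $k_j=k_0-\sum_{l<j}v_l\otimes v_l$ also converges locally in $C^1$.

Suppose $t_j$ and an earlier site have the same limit $p\in\Omega$. Let $r$ be their distance, and let $e$ be the limiting direction from the earlier site to $t_j$. Since $k_j(x,\cdot)$ vanishes at the earlier site,
$$k_j(x,t_j)=r\,(w(x)+o(1)),\qquad w(x)=e\cdot\nabla_y\tilde k_j(x,p),$$
locally uniformly in $x$. We have $w(p)=0$, so $\sigma_j(t_j)^2=o(r)$. Near $p$,
$$w(x)=-\partial_e\Phi_0(x-p)+a\,\Phi_0(x-p)+\text{a smooth function}.$$
By (10), the odd part of $w$ about $p$ is not smooth, so $w(x)\ne0$ for some $x\in\Omega$. Then $|k_j(x,t_j)|/\sigma_j(t_j)^2\to\infty$, contrary to (11). This proves the claim, and (13) holds at every step.

We record one more consequence. Let $\rho_j(x,y)=|Z_j(x)-Z_j(y)|_2$. Let $\omega(r)$ be $r^\nu$, $r\sqrt{\log(1/r)}$ or $r$, according as $\nu<1$, $\nu=1$ or $\nu>1$. For nearby points of a compact subset of $\Omega$,
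$$c\,\omega(|x-y|)\le\rho_j(x,y)\le C\,\omega(|x-y|). \tag{14}$$
Indeed, $\rho_j^2=2(\Phi_h(0)-\Phi_h(x-y))+O(|x-y|^2)$, which gives everything except the lower bound for $\nu>1$. For that, apply the increment form of (1) to a smooth function that vanishes at the sites and is affine near $x$, with unit slope in the direction $y-x$.

By (2), (14) and Dudley's bound, condition (5) holds on every compact subset of $U$, with $C_0$ independent of $h$.

*Step 3. Breaking ties.* The set $A_1$ need not be a single point, so we use further answers to reduce it. Put
$$a_j=h^{-\nu/(2j)},\qquad b_j=h^{-\nu/(2j+1)},\qquad T_j=\{x\in K:m_j(x)\ge m_j^*-a_j\}.$$
We construct compact sets $A_1\supset A_2\supset\cdots$ such that all limits of points of $T_j$ lie in $A_j$, and $\tilde v_{j-1}$ is constant on $A_j$. Both properties hold for $j=1$, by (12) and the size of the first answer.

If $\tilde v_j$ is constant on $A_j$, answer with $m_j(t_j)$. The mean is unchanged, and we put $A_{j+1}=A_j$.

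Otherwise consider the convex Lipschitz function
$$\psi(y)=\lim\frac{(m_j+yb_jv_j)^*-m_j^*}{b_j}.$$
Choose $y\in(0,1)$ at which $\psi$ is differentiable, and answer so that $m_{j+1}=m_j+yb_jv_j$. Since $a_{j+1}\ll b_j\ll a_j$, we have $T_{j+1}\subset T_j$. Moreover, if $x$ is a limit of points of $T_{j+1}$, then $\tilde v_j(x)$ is a subgradient of $\psi$ at $y$. We may therefore take
$$A_{j+1}=A_j\cap\{\tilde v_j=\psi'(y)\}.$$

In the original units these changes tend to zero, so the histories remain admissible. Since $\tilde v_0,\dots,\tilde v_{j-1}$ are constant on $A_j$,
$$\tilde\rho_j=\tilde\rho_0\ \text{ on }A_j\times A_j,\qquad\tilde k_0(\cdot,p)\text{ is constant on }A_j\text{ for }p\in S_j. \tag{15}$$
Bump functions show that $\tilde\rho_0(x,y)>0$ for distinct $x,y\in\Omega$. So $A_j$ contains at most one point of $S_j$.

*Step 4. Ties are broken only finitely often.* We first show that $Q=\{\tilde t_j:\tilde t_j\in A_{j+1}\}$ is finite. Let $p_1,p_2,p_3\in Q$ be listed in order of observation. Apply (15) just after $p_2$ is observed. It shows that, under $\tilde k_0$, the increments from $p_1$ to $p_2$ and from $p_2$ to $p_3$ are uncorrelated.

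If $Q$ were infinite, a subsequence would converge in $A_1$ from a limiting direction. We could then choose three such points arbitrarily close together, with the unit directions $e_1,e_2$ of the two segments nearly equal. The covariance of the increments is the integral of $e_1^{\mathsf T}\nabla_x\nabla_y\tilde k_0\,e_2$ over the two segments. This integrand is positive:

- for $\nu<1$, (10) shows that it is asymptotic to $|c_\nu|\,2\nu(2\nu-1)|x-y|^{2\nu-2}$;
- for $\nu=1$, it is asymptotic to $2c_1\log(1/|x-y|)$;
- for $\nu>1$, the matrix is continuous, and it is positive definite on the diagonal by (14).

Hence $Q$ is finite. In particular, $\tilde v_j$ is analytic at every point of $A_{j+1}\setminus Q$.

By (10) and (13), the sets $A_j$ are definable in $\mathbb R_{\rm an,exp}$, the real field with the exponential and restricted analytic functions. This structure is o-minimal and has analytic cell decomposition (van den Dries and Miller, 1994). We use two consequences. Every definable set is a finite union of definable connected analytic manifolds, called cells. A definable subset of a cell with empty relative interior has smaller dimension than the cell.

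We show by induction on dimension that $Y\cap A_j$ is eventually constant for every definable $Y\subset A_1\setminus Q$. We may assume that $Y$ is a cell. If $Y\subset A_j$ for all $j$, there is nothing to prove. Otherwise take $j$ with $Y\subset A_j$ and $Y\not\subset A_{j+1}$. Then $Y\cap A_{j+1}$ is a level set of $\tilde v_j$ in $Y$, and $\tilde v_j$ is analytic at each of its points. By the identity theorem its relative interior is both open and closed in $Y$, and so is empty. It is therefore empty or of smaller dimension, and the induction hypothesis applies.

It follows that for some $j_0$ and all $j\ge j_0$ we have $A_j=A$ and $m_j=m$, independently of $j$. In the remaining steps $j\ge j_0$.

*Step 5. Reduction to $T_j$, and the case of expected improvement.* Lemma 6, applied to $h^\nu m$, bounds the $C^{1,\alpha}$ norm of $m$ on $U$ by $Ch^{-\nu}$. Let $x_h$ maximize $m$, so that $\nabla m(x_h)=0$. Take $x$ at distance $r=ch^{\nu/\alpha}$ from $x_h$, with $c$ small. Then $m^*-m(x)\le r$, while $\rho_j(x,x_h)\ge c'r$ by (14). Hence
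$$E\max\big(X(x),X(x_h)\big)-m^*\ge h^C. \tag{16}$$
In particular, the largest expected improvement is at least $h^C/2$.

Let $M$ be the best observed value, and let $t\notin T_j$. If $M>m^*-a_j/2$, the expected improvement at $t$ is at most $\exp(-a_j^2/8)$. Otherwise it is at most $m^*-M-a_j/2+1$, whereas at $x_h$ it is at least $m^*-M$. So an expected improvement algorithm chooses $t_j\in T_j$. Then $\tilde t_{j_0}$ and $\tilde t_{j_0+1}$ both lie in $A$, and they are distinct by Step 2. This contradicts Step 3, and proves the proposition for expected improvement.

For the rest of the proof the algorithm is myopic. Let $F=\max_{T_j}X$ and $\beta_j=\gamma_{T_j}$. Lemma 2 and (16) give $\beta_j\ge h^C$, with a new $C$. On the other hand, $X^*=F$ unless $\|Z_j\|_K\ge a_j/2$, and Dudley's bound gives $E\|Z_j\|_K\le C\sqrt{\log(1/h)}$. By Borell's inequality, $|X^*-F|_2$ is smaller than every power of $h$. The myopic property therefore implies
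$$G_{T_j}(t_j)\ge(1-o(1))\,\beta_j. \tag{17}$$

*Step 6. The algorithm observes the peak.* For $x\in A$, Lemma 1(a) and (17) give $\tilde\beta_j\le\tilde v_j(x)^2$. Since $\sum_j\tilde v_j(x)^2\le1$, we have $\tilde\beta_j\to0$ as $j\to\infty$.

Let $x$ be a limit of points at which $m\ge m^*-b$, for some constant $b$. We have $EF\le m^*+E\sup_U|Z_0|\le m^*+C$, uniformly in $j$. So Lemma 1(a) gives
$$E(\tilde\sigma_j(x)\zeta-b-C)_+^2\le\tilde\beta_j ,$$
and hence $\tilde\sigma_j(x)\to0$ as $j\to\infty$. By (15), at most one point of $A$ has this property. Call it $x^*$.

Thus every set $\{m\ge m^*-b\}$ shrinks to $x^*$ as $h\to0$. By (14), for each fixed $j$,
$$|F-m^*-Z_j(x^*)|_2\to0. \tag{18}$$
It follows that $G_{T_j}(t)=v_t(x^*)^2+o(1)$, uniformly in $t$. Comparing $t_j$ with the site $x^*$ in (17) gives $\tilde v_j(x^*)^2=\tilde\sigma_j(x^*)^2$. That is, $\tilde\sigma_{j+1}(x^*)=0$, and by (2), $x^*\in S_{j_0+1}$.

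*Step 7. The next site cannot avoid the peak.* Take $j=j_0+1$, and write $t=t_j$, $v=v_j$, $Z=Z_j$ and $\beta=\beta_j$. Let $p$ be the earlier site that tends to $x^*$. By (18), $\beta\to0$ as $h\to0$. By Steps 2 and 3, $t$ stays at a positive distance from $A$.

Choose $\theta\in C_c^\infty(\Omega)$ that equals $1$ on a neighborhood $U'$ of $A$ and vanishes at $t$. Lemma 6 gives $\|\theta v\|\le C$. The function $(1-\theta)v$ vanishes on $U'$ and at the previous sites, and it equals $\sigma(t)$ at $t$. By (1), the conditional variance of $\zeta_t$ given $Z|_{U'}$ is at least $(1+C)^{-2}$. So the projection of $\zeta_t$ on the span of $Z|_{U'}$ has norm at most some $\kappa\in(0,1)$ independent of $h$.

Fix $\delta>0$ with $\sqrt\kappa+2\delta<1$. Apply Lemma 2 on $T_j$ with $q=1+\kappa$. By (6),
$$[F\mid\zeta_t]\le[F^\lambda\mid\zeta_t]+\delta\sqrt\beta. \tag{19}$$
Since $A\cap S_j=\{x^*\}$, (2) and (14) show that $T_j^\lambda$ lies within a distance $r$ of $p$, where $r\to0$ and $\omega(r)\le C\lambda\sqrt\beta$.

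Suppose first that $\nu\le1$. Then $|v|\le Cr=o(\sqrt\beta)$ on $T_j^\lambda$. Lemma 1(a) and (19) give $[F\mid\zeta_t]\le(\delta+o(1))\sqrt\beta$, contrary to (17).

Suppose now that $\nu>1$. The covariance $k_j$ is locally bounded in $C^{2,\alpha}$, so $Z$ is bounded in mean square in $C^{1,\alpha'}(U)$ for some $\alpha'>0$. Put
$$Y=\max_{x\in T_j^\lambda}\big(m(x)+(x-p)\cdot\nabla Z(p)\big).$$
Then $|F^\lambda-Y|_2=o(\sqrt\beta)$.

The projection of $\zeta_t$ on the span of $\nabla Z(p)$ is $\kappa'\zeta'$, where $0\le\kappa'\le\kappa$ and $\zeta'$ is a normalized directional derivative at $p$. For fixed $h$, this derivative is the $L^2$ limit of $\zeta_{p+\tau e}$ as $\tau\downarrow0$, for a suitable direction $e$. The quantity $[F\mid\zeta]$ is lower semicontinuous in $\zeta$, being the supremum of the covariances of $F$ with polynomials in $\zeta$ of unit variance. Therefore $[F\mid\zeta']\le\sqrt\beta$.

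Let $\zeta''=\sqrt\kappa\,\zeta'+\sqrt{1-\kappa}\,\xi$, where $\xi$ is an independent standard normal variable. By (7), and then (6) applied to $F-F^\lambda$,
$$[Y\mid\zeta_t]\le\sqrt\kappa\,[Y\mid\zeta'']\le\sqrt\kappa\,[F\mid\zeta'']+(\delta+o(1))\sqrt\beta .$$
Also $[F\mid\zeta'']\le[F\mid\zeta']\le\sqrt\beta$. With (19) this gives
$$[F\mid\zeta_t]\le(\sqrt\kappa+2\delta+o(1))\sqrt\beta ,$$
again contrary to (17). So (11) is impossible. ■

The main result follows by using this amplification repeatedly.

**THEOREM 8.** *Let $d\ge1$ and $\nu>1/2$, and fix any myopic or expected improvement algorithm. There is a dense set of $f\in C([0,1]^d)$ for which the sites are dense and $V_n\to0$, but for every $w\ge f^*$ some subsequence of $P_n^f$ converges weakly to $\delta_w$. For these functions, $\limsup_nEX_n^*=\infty$.*

*Proof.* Let $g_1\in H$ and $\eta>0$ be arbitrary. Put $\eta_i=2^{-i}\eta$, and let $q_1,q_2,\dots$ enumerate the positive rationals. We construct functions $g_i\in H$ and times $n_i$, starting from $n_0=0$.

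Given $g_i$, use Theorem 3 to choose $N_i>n_{i-1}+1$ such that its first $N_i$ sites come within $1/i$ of every point of $K$. Apply Proposition 7 to $g_i$, $N_i$ and $\eta_i$, with
$$B=1+(q_i+2\|g_i\|_K+2\eta_i)/\eta_i .$$
We obtain a function $g_i'$, a time $n_i\ge N_i$, and a next site $t$ with $\|\varphi_t\|_K>B$.

The continuous function $y\mapsto(g_i'+y\varphi_t)^*$ equals $(g_i')^*$ at $0$. It exceeds $(g_i')^*+q_i$ at one of the points $\pm\eta_i$. Choose $|y|\le\eta_i$ at which it equals $(g_i')^*+q_i$. Let $b$ be a smooth bump with $0\le b\le1$ that equals $1$ at $t$ and vanishes at the earlier sites, and put $g_{i+1}=g_i'+yb$.

Since $\|g_{i+1}-g_i\|_K\le2\eta_i$, the $g_i$ converge uniformly to a continuous $f$ within $2\eta$ of $g_1$. For each $i$, the function $f$ agrees with $g_i$ at the first $N_i$ sites of $g_i$, so the two runs coincide up to that time. The sites of $f$ are therefore dense, and (3) gives
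$$m_{n_i+1}^*=(g_i')^*+q_i=f^*+q_i+o(1).$$
Every nonnegative number is a subsequential limit of $(q_i)$. The assertions follow from (4) and the density of $H$ in $C(K)$. ■

**COROLLARY 9.** *On $[0,1]$ with a Matérn prior of smoothness $\nu$, a myopic or expected improvement algorithm satisfies $P_n^f\Rightarrow\delta_{f^*}$ for every continuous $f$ if and only if $\nu\le1/2$.*

*Proof.* Combine Theorems 3 and 8. ■

## 6. Conclusions

There are priors for which the myopic algorithm is inconsistent, and they include every Matérn prior with $\nu>1/2$. For noise-free observation of a function known only to be continuous, a vanishing posterior variance is then no guarantee that the reported value of the maximum is right. This is so even though the sites fill the domain. The mechanism is that the algorithm places two sites very close together near a sharp peak, and a prior smoother than Brownian motion extrapolates the slope between them.

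The failure proved here occurs along subsequences, and the construction gives no modulus of continuity for $f$. We do not know whether it can occur for Hölder continuous functions, or whether the whole sequence $P_n^f$ can converge to a wrong value. We also leave open the case $d\ge2$, $\nu\le1/2$.
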